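# Optimal Regret Bounds for Thompson Sampling with an Arbitrary Sampling Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling draws one independent sample per arm, from a distribution determined by that arm's own successes and failures, and plays the arm with the largest sample. Its known problem-independent regret bounds exceed the minimax rate $\sqrt{NT}$ by a logarithmic factor. We ask whether some other family of distributions, used for every number of arms $N$, would remove this factor. If the samples consistently estimate the means, as they do under every prior of full support, the answer is no. The best achievable bound is $(\frac12+o(1))\sqrt{NT\ln N}$, and the constant becomes $1/\sqrt2$ if problem-dependent regret $O(N\ln T)$ is also required. Our lower bounds assume nothing about the tails of the distributions. The answer changes if the samples need not estimate the means. For each horizon $T$, we construct distributions through which the arms signal to one another, and which give regret $O(\sqrt{NT})$ simultaneously for all $N\le T^{1/4}$.

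## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly chooses among $N$ actions of unknown quality and observes only the outcome of the chosen action. Thompson Sampling (TS) [14] solves this problem with very little coordination between the arms. Each arm reports a random number drawn from its own posterior, and the largest report wins. An arm need not know the time, the rewards of the other arms, or even how many other arms there are.

For problem-dependent regret this simplicity costs nothing, since TS attains the lower bound of Lai and Robbins [13], as shown in [11, 1]. For problem-independent regret, Agrawal and Goyal [1] proved a bound of $O(\sqrt{NT\ln T})$, whereas the minimax rate is $\Theta(\sqrt{NT})$ [3, 4]. Several variants of TS close this gap [8, 9, 10], and each does so by building $N$ into the distribution from which an arm samples.

The central lemma of [1] uses no property of the Beta distribution. It needs only that the arms sample independently given the past, and its authors point out that their technique applies to other distributions. This suggests treating the distribution as the unknown. *Which replacement for the Beta family has the smallest worst-case regret, and can any replacement achieve $O(\sqrt{NT})$?*

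In this paper we determine the optimum, including its constant, over all families whose samples estimate the means. We then show by a construction that a restriction of this kind is necessary. We first describe the problem and the class of algorithms.

### 1.1 The multi-armed bandit problem

There are $N\ge2$ arms. Each play of arm $i$ gives an independent Bernoulli reward with unknown mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $i(t)$ be the arm played in round $t$. The regret and the worst-case expected regret are
$$\mathcal R(T)=\sum_{t=1}^T\Delta_{i(t)},\qquad R_N(T)=\sup_{\mu\in[0,1]^N}\mathbb E[\mathcal R(T)].$$
Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

### 1.2 Thompson Sampling with a general sampler

A *sampler* is a family $Q=(Q_{S,F})_{S,F\ge0}$ of probability distributions on $[-\infty,\infty]$. The choice $Q_{S,F}=\mathrm{Beta}(S+1,F+1)$ gives the algorithm analyzed in [1].

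> **Algorithm 1: Thompson Sampling with sampler $Q$**
>
> Start with $S_i=F_i=0$ for all $i$. In each round $t$:
> 1. Draw $\theta_i(t)\sim Q_{S_i,F_i}$ independently for $i=1,\dots,N$.
> 2. Play an arm $i(t)$ with the largest sample, breaking ties uniformly at random.
> 3. Increase $S_{i(t)}$ by one after a success, and $F_{i(t)}$ by one after a failure.

Write $n=S+F$, and let $\theta\sim Q_{S,F}$.

- $Q$ is **consistent** if, for all $r,\delta>0$, we have $\Pr(|\theta-S/n|\le r)\ge1-\delta$ whenever $n$ is large enough.
- $Q$ is **regular** with modulus $z(\cdot)$ if $\Pr(|\theta-S/n|\le z(\delta)/\sqrt n)\ge1-\delta$ for all $n\ge1$ and $\delta>0$.

Regular samplers are consistent. The posterior under any prior of full support on $[0,1]$ is consistent [5]. Beta posteriors, tempered Beta posteriors, and $\theta=S/n+Z/\sqrt n$ for any real random variable $Z$ are regular. Replacing $\theta$ by $S/n$ with some probability, as in [9, 10], preserves the modulus.

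### 1.3 Our results

For a fixed sampler, define
$$\kappa_N=\sup_{T\ge1}\frac{R_N(T)}{\sqrt{NT\ln N}}.$$

**Theorem 1 (Lower bound for consistent samplers).** *Let $Q$ be consistent.*

*(a) $\limsup_{N\to\infty}\kappa_N\ge\frac12$.*

*(b) Let $0<\gamma<1$. Suppose that for all $\nu<\nu'$ there is a constant $C_{\nu,\nu'}$ such that the expected regret on the instance $(\nu',\nu,\dots,\nu)$ is at most $C_{\nu,\nu'}NT^\gamma$ for all $T$ and all large $N$. Then*
$$\liminf_{N\to\infty}\kappa_N\ge\sqrt{(1-\gamma)/2}.$$

The next bound concerns a single horizon, and it allows the sampler to be tuned to $T$, $N$ and $m$.

**Theorem 2 (Few arms against many arms).** *For every modulus $z$ and every $\epsilon>0$ there is a constant $K$ with the following property. Let $Q$ be regular with modulus $z$, and let $N\ge K$, $m\ge K\ln T$ and $K\le L\le T/(KN)$. Then*
$$R_m(T)\le e^{-L}\sqrt{NT}\quad\Longrightarrow\quad R_N(T)\ge(1-\epsilon)\sqrt{NTL/2}.$$

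For example, suppose a regular sampler satisfies the weak bound $R_m(T)=O(m\sqrt T)$. Then $R_N(T)\ge(\frac12-o(1))\sqrt{NT\ln N}$ as $N\to\infty$, throughout the range $N\ln N\ll T\le\exp(N^{o(1)})$.

Both theorems are sharp. For $0\le\gamma\le\frac12$ and $M\ge1$, let $X$ be a standard exponential variable and consider the sampler
$$\theta=\frac Sn+\frac Z{\sqrt n},\qquad Z=1+\sqrt{\tfrac{1-\gamma}2(X-\ln M)_+},\tag{1}$$
with $\theta=+\infty$ when $n=0$. These samplers are regular with a common modulus.

**Theorem 3 (Matching upper bounds).** *Let $u=\sqrt{\frac{1-\gamma}2(\ln(N/M))_+}$. For all $N$ and $T$, the sampler (1) satisfies*
$$R_N(T)\le u\sqrt{NT}+C\sqrt{(1+u)(N+M)T}.$$
*On an instance whose smallest positive gap is $\Delta$, its expected regret is at most $C(N\ln(2T)+MT^\gamma)/\Delta^2$.*

Taking $M=1$ shows that the constant $\sqrt{(1-\gamma)/2}$ is optimal for every $\gamma\le\frac12$. In particular, the best constant among all consistent samplers is $1/2$. Among those with problem-dependent regret $O(N\ln T)$, it is $1/\sqrt2$. Taking $\gamma=\frac12$ and $M$ a small multiple of $Ne^{-2L}$ shows that Theorem 2 is sharp as $L\to\infty$, provided $m\le M$.

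**Theorem 4 (Minimax regret by signalling).** *For every $T$ there is a sampler, depending only on $T$, such that*
$$R_N(T)\le C\sqrt{NT}\qquad\text{for all }2\le N\le T^{1/4}.$$

Thus Theorem 2 is false without regularity: independent sampling and ignorance of $N$ do not by themselves force the logarithm. We do not know whether one inconsistent sampler can achieve $O(\sqrt{NT})$ for all $N$ and all $T$.

We now compare these results with earlier work. Agrawal and Goyal [2] proved that TS with Gaussian priors has worst-case regret $\Theta(\sqrt{NT\ln N})$. The closest lower bound to ours is that of Kim and Tewari [12]. It covers an empirical mean perturbed by $Z/\sqrt n$, for one fixed centered $Z$ whose tails are assumed to be sufficiently heavy. In Theorems 1 and 2, the shape of $Q_{S,F}$ may vary arbitrarily with $(S,F)$, there is no tail hypothesis, and the constants are optimal.

Among minimax optimal methods, MOTS [8] clips its samples at a level that depends on $T/N$, and the algorithms of [9, 10] sample only with probability $1/N$. Our sampler (1) borrows the Rayleigh-type tail from [8] and the device of sampling rarely from [9, 10]. Theorem 2 shows that tuning of this kind has an unavoidable price. For large $N$ and $T/N$, a regular sampler with regret $O(\sqrt{NT})$ on $N$ arms has regret $\Omega(\sqrt{NT})$ already on $O(\ln T)$ arms. Follow-the-perturbed-leader with Fréchet noise is also minimax optimal [7], but it uses a common clock and importance-weighted estimates.

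Algorithm 1 belongs to the class that Gore and Kalyanakrishnan [6] call synchronous local index algorithms. Their class also allows dependence on an arm's label and on the order of its rewards. They prove an impossibility result for *asynchronous* algorithms, whose indices are frozen between plays, by comparing an instance with a sub-instance. We also compare instances of different sizes, but their pathwise embedding is unavailable when all arms resample in every round.

## 2 Proofs

Theorems 1 and 2 share one proof, which we give first. The two constructions follow.

**Proof Outline:** Suppose that the regret with $N$ arms is small. Then many inferior arms stop being played after about $T/N$ plays, although the winning sample is often below some level $y$. Such an arm must therefore reach states from which it very rarely samples above $y$ (Lemma 3).

We next place an arm with the same rewards in a small instance in which it is the best arm. The difficulty is that a single round in which all its competitors sample low may release it. Lemma 2, the main step, rules this out by using $O(\ln T)$ copies of the competitor, together with a symmetry argument showing that enough copies become accurate in time.

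Theorem 3 uses the same waiting times in the opposite direction. Theorem 4 makes the arms simulate a centralized algorithm that does not need to know $N$.

**Definition 1.** The *tape* of arm $i$ is the sequence of rewards of its successive plays, drawn in advance. Let $\hat\mu_{i,j}$ be the mean of its first $j$ entries. A tape is *fair* if its entries are independent Bernoulli$(\frac12)$ variables.

**Definition 2.** Fix a level $y\in\mathbb R$. A round is *low* if all its samples are at most $y$. For a tape with $S_j$ successes among its first $j$ entries, and an interval $I$ of integers, put
$$p_j=Q_{S_j,\,j-S_j}((y,\infty]),\qquad W_I=\sum_{j\in I}\frac1{p_j}\in[0,\infty].$$

The following is a form of Lemma 1 of [1].

**Lemma 1.** *Conditionally on all tapes, the expected number of low rounds that begin with arm $i$ having exactly $j$ plays is at most $1/p_j-1$, where $p_j$ refers to the tape of arm $i$.*

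*Proof.* Consider the rounds in which arm $i$ has $j$ plays and all other samples are at most $y$. In each of them, by independence, arm $i$ samples above $y$ with probability $p_j$, and then it is played. The count is thus dominated by the number of failures before the first success in Bernoulli$(p_j)$ trials. ∎

**Definition 3.** Fix $0<\epsilon\le\frac1{20}$, and put
$$\eta=\epsilon^2/24,\qquad\beta=\eta/160,\qquad\delta=\beta^2.$$
A pair $(a,r)$, with $a$ a positive integer and $r>0$, is *admissible* if $e^{-2ar^2}\le\delta$ and $\Pr(|\theta-S/n|\le r)\ge1-\delta$ whenever $n=S+F\ge a$. An interval $I$ is *slow* at level $y$ if a fair tape satisfies $\Pr(W_I\ge\eta T)\ge\eta$.

**Lemma 2.** *Let $(a,r)$ be admissible, let $y\ge\frac12$, and suppose that $D=y+3r-\frac12\le\frac14$. Let $[n,b)$ be slow at level $y$, where $n\ge a+(2aD/\eta)^2$ and $b\le\eta T/4$. If $m\ge(1+\ln T)/\beta$, then on the $m$-armed instance $(y+3r,y+2r,\dots,y+2r)$,*
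$$\mathbb E[\mathcal R(T)]\ge\frac{\eta^2rT}{256}\exp\left(-\frac{2bD^2}{1-4D^2}-18D\sqrt{b/\eta}\right).\tag{2}$$

*Proof.* Put $\nu=y+2r$. Let $P^*$ be the law of a run in which all tape entries are independent Bernoulli$(\nu)$ variables, except that the entries of tape 1 after the first $a$ are fair.

*Step 1: tape 1 is often slow.* The variable $W_{[n,b)}$ depends only on $S_n$ and on the entries after the $n$th. Couple the first $a$ entries of tape 1 monotonically with fair entries. The excess $J\ge0$ in their sum has mean at most $aD$. Given these entries, the two values of $S_n$ are translates of a Binomial$(n-a,\frac12)$ variable that differ by a shift of $J$. By Fact 3, their laws are within total variation distance $aD/\sqrt{n-a}\le\eta/2$. Hence
$$P^*(W_{[n,b)}\ge\eta T)\ge\eta/2.$$

For each $j$, draw in advance the independent samples that arm 1 will use in successive rounds while it has $j$ plays. Let $G_j$ be the position of the first of these that exceeds $y$, and let $G=\sum_{n\le j<b}G_j$. Given the tape, either $G=\infty$, or $G$ is a sum of independent geometric variables with mean $W_{[n,b)}$ and variance at most $W_{[n,b)}^2$. The Paley–Zygmund inequality gives
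$$P^*(G>\eta T/2)\ge\eta/16.\tag{3}$$

*Step 2: the competitors keep the winning sample above $y$.* Call an arm $i\ge2$ *reliable* if $\hat\mu_{i,j}>\nu-r$ for all $j\ge a$. By Fact 1, each such arm is unreliable with probability at most $\delta$. We exclude three events.

1. More than $\beta m$ of the arms $2,\dots,m$ are unreliable. By Markov's inequality, this has probability at most $\delta/\beta=\beta$.
2. Arm 1 completes its $a$th play while fewer than $2\beta m$ other arms have done so. Up to that moment, the run has the same law as a run with $m$ identical arms. By symmetry, the probability is at most $\lceil2\beta m\rceil/m\le3\beta$.
3. In some round $t\le T$, at least $\beta m$ reliable arms have $a$ or more plays, and all of them sample at most $y$. Given the tapes and the past, these arms do so independently, each with probability at most $\delta$. The probability is therefore at most $T\delta^{\beta m}\le\beta$.

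These probabilities add up to at most $5\beta=\eta/32$. Outside the three events, once arm 1 has $a$ plays, it is played only when its sample exceeds $y$. It then needs at least $G$ rounds to complete $b$ plays.

Let $\mathcal E$ be the event that arm 1 has fewer than $b$ plays in the first $\lfloor\eta T/2\rfloor$ rounds. By (3), $P^*(\mathcal E)\ge\eta/32$.

*Step 3: change of measure.* We argue as in [13]. Let $P$ be the law of the run on the stated instance, where $\mu_1=\frac12+D$. The event $\mathcal E$ involves only the first $b$ entries of tape 1. Let $\Lambda=\ln(dP^*/dP)$, computed on these entries.

Under $P^*$, the variable $\Lambda$ is a sum of $b$ independent terms. Each has mean at most $d(\frac12,\frac12+D)\le2D^2/(1-4D^2)$. Each also lies in an interval of length at most $\ln\frac{1+2D}{1-2D}\le4.4D$, so $\operatorname{Var}\Lambda\le5bD^2$. By Chebyshev's inequality, $\Lambda$ exceeds
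$$\lambda=\frac{2bD^2}{1-4D^2}+18D\sqrt{b/\eta}$$
with $P^*$-probability at most $\eta/64$. Therefore
$$P(\mathcal E)\ge e^{-\lambda}P^*(\mathcal E,\ \Lambda\le\lambda)\ge\eta e^{-\lambda}/64.$$
On $\mathcal E$, at least $\eta T/2-b\ge\eta T/4$ plays have gap $r$. This proves (2). ∎

For a gap $0<\Delta\le\eta/8$, we now set
$$y=\tfrac12+(1+2\epsilon)\Delta,\qquad n_1=\left\lfloor\frac{\eta^4}{32\Delta^2}\right\rfloor,\qquad n_3=\left\lceil\frac{(1+\epsilon)T}N\right\rceil.$$

**Lemma 3.** *Let $(a_2,\epsilon\Delta)$ be admissible, let $N\ge4/\epsilon$, and let $n_2$ be an integer with $\max(a_2,n_1)\le n_2\le n_3\le\eta T/4$. If $R_N(T)<(1-\epsilon)T\Delta$, then $[n_1,n_2)$ or $[n_2,n_3)$ is slow at level $y$.*

*Proof.* We count the low rounds on the instance $(\frac12+\Delta,\frac12,\dots,\frac12)$ and apply Lemma 1. The details are in Appendix B. ∎

### Proof of Theorem 1 and Theorem 2

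Suppose that, for some $\Delta\le\eta/8$, we have admissible pairs $(a_1,r_1)$ and $(a_2,r_2)$, an integer $n_2$ and a number $K_0$ such that
$$\begin{gathered}\Delta\le r_1\le\tfrac1{20},\qquad r_2=\epsilon\Delta,\\ a_1+(10a_1r_1/\eta)^2\le n_1\le n_2,\qquad a_2+(4a_2\Delta/\eta)^2\le n_2\le K_0/r_1^2.\end{gathered}\tag{4}$$
Put $L'=2\Delta^2T/N$, so that $T\Delta=\sqrt{NTL'/2}$. We claim that there is $K_1=K_1(\epsilon,K_0)$ such that, if $N,L'\ge K_1$ and $m\ge K_1\ln T$, then one of the following holds.

**(A)** $R_N(T)\ge(1-\epsilon)\sqrt{NTL'/2}$.

**(B)** For $j=1$ or $j=2$, the expected regret on the $m$-armed instance $(y+3r_j,y+2r_j,\dots,y+2r_j)$ exceeds $e^{-(1+15\epsilon)L'}\sqrt{NT}$.

For large $K_1$ we have $n_2\le K_0/\Delta^2\le n_3\le\eta T/4$. So if (A) fails, Lemma 3 provides a slow interval.

- If $[n_1,n_2)$ is slow, apply Lemma 2 with $(a_1,r_1)$. Here $D\le5r_1\le\frac14$ and $bD^2\le25K_0$, so the exponent in (2) is bounded in terms of $\epsilon$ and $K_0$.
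- If $[n_2,n_3)$ is slow, apply Lemma 2 with $(a_2,r_2)$. Here $D=(1+5\epsilon)\Delta$ and $2b\Delta^2\le(1+\epsilon)L'+1$, so the exponent in (2) is at least $-(1+14\epsilon)L'-C\sqrt{L'/\eta}$.

In both cases $r_jT\ge\epsilon\sqrt{NT}$, and (B) follows when $K_1$ is large. It remains to choose the parameters in (4).

For the **bound of Theorem 1**, take $r_1=\frac1{20}$ and, by consistency, an admissible pair $(a_1,r_1)$. Fix $\Delta\le\eta/8$ so small that $n_1$ meets its lower bound in (4). Then choose $a_2$, $n_2$ and $K_0$ in turn. None of these choices, and neither set of means in (B), depends on $N$ or $T$. Let
$$T=\left\lceil\frac{(1-\gamma)N\ln N}{2(1+16\epsilon)\Delta^2}\right\rceil,\qquad m=\lceil K_1\ln T\rceil.$$
The hypothesis of part (b) bounds the regret on both instances in (B) by $N^{\gamma+o(1)}$. On the other hand,
$$e^{-(1+15\epsilon)L'}\sqrt{NT}=N^{1-(1-\gamma)\frac{1+15\epsilon}{1+16\epsilon}+o(1)},$$
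which is of larger order. So (A) holds for all large $N$, and letting $\epsilon\to0$ proves (b).

For (a), we may assume that $\limsup\kappa_N<\infty$. The hypothesis of (b) then holds with $\gamma=\frac12$.

For the **bound of Theorem 2**, choose $z_0\ge z(\delta)$ with $e^{-2z_0^2}\le\delta$. Every pair with $r\ge z_0/\sqrt a$ is then admissible. Take
$$a_1=\left\lfloor\frac{n_1}{1+100z_0^2/\eta^2}\right\rfloor,\qquad r_1=\frac{z_0}{\sqrt{a_1}},\qquad a_2=\left\lceil\frac{z_0^2}{\epsilon^2\Delta^2}\right\rceil,$$
and let $n_2$ be the least integer meeting its lower bounds in (4). For small $\Delta$, each of $a_1,a_2,n_1,n_2$ is of order $\Delta^{-2}$, with constants depending only on $\epsilon$ and $z_0$. Also $r_1\ge\Delta$, because $a_1\le\Delta^{-2}$. Thus (4) holds with a single $K_0$ for all sufficiently small $\Delta$.

Given $L$, choose $\Delta$ so that $L'=L/(1+15\epsilon)$. Then $\Delta^2\le1/(2K)$, so the claim applies when $K$ is large. The hypothesis $R_m(T)\le e^{-L}\sqrt{NT}$ excludes (B), and (A) gives the theorem after rescaling $\epsilon$. ∎

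### Proof of Theorem 3

From here on, let arm 1 be optimal. For the sampler (1), put $\zeta_j=\sqrt j\,(y-\hat\mu_{1,j})$. On tape 1 we have $p_0=1$, and for $j\ge1$,
$$\frac1{p_j}=\begin{cases}1,&\zeta_j<1,\\ M\exp\left(\frac{2(\zeta_j-1)^2}{1-\gamma}\right),&\zeta_j\ge1.\end{cases}\tag{5}$$

**Lemma 4.** *Let $U_t=(\mu^*-\max_i\theta_i(t))_+$. The sampler (1) satisfies $\mathbb E\sum_{t\le T}U_t\le C\sqrt{MT}$.*

*Proof.* This follows from Lemma 1 and (5), applied on dyadic ranges of the number of plays of arm 1. See Appendix C. ∎

Let $k_t$ be the number of earlier plays of arm $i(t)$, and let $v=u+\sqrt{1+u}$. Rounds with $k_t=0$ cost at most $\min(N,T)\le\sqrt{NT}$.

Next consider the rounds with $k_t\ge1$ and $\Delta_{i(t)}\sqrt{k_t}\le v$. If arm $i$ is played in $m_i$ of them, then $\Delta_i\sqrt{m_i}\le v$. These rounds therefore cost at most $v\sum_i\sqrt{m_i}\le v\sqrt{NT}$.

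Let $Z_{i,t}$ be the copy of $Z$ drawn for arm $i$ in round $t$, and let $Y_t=(\max_iZ_{i,t}-u)_+$. In every remaining round,
$$\Delta_{i(t)}\le\frac v{v-u}\left(\Delta_{i(t)}-\frac u{\sqrt{k_t}}\right)\le2\sqrt{1+u}\left(U_t+(\hat\mu_{i(t),k_t}-\mu_{i(t)})_++\frac{Y_t}{\sqrt{k_t}}\right).$$
By Lemma 4 and Fact 2, the first two terms in the bracket have expected sums at most $C\sqrt{MT}$ and $C\sqrt{NT}$. For the third, a union bound gives, for $x\ge0$,
$$\Pr(Y_t>1+x)\le\frac NMe^{-2(u+x)^2/(1-\gamma)}\le e^{-2x^2}.$$
Moreover $\sum_{t:k_t\ge1}k_t^{-3/4}\le4N^{3/4}T^{1/4}$. Hölder's inequality now yields
$$\mathbb E\sum_{t:k_t\ge1}\frac{Y_t}{\sqrt{k_t}}\le(CT)^{1/3}\left(4N^{3/4}T^{1/4}\right)^{2/3}\le C\sqrt{NT}.$$
Adding these contributions proves the problem-independent bound.

For the problem-dependent bound, take $y=\mu^*-\Delta/2$ and $n_0=\lceil C\ln(2T)/\Delta^2\rceil$. A suboptimal arm with at least $n_0$ plays can sample above $y$ only in two ways. One of its empirical means from $n_0$ onwards may exceed its mean by $\Delta/4$, which has probability at most $1/T$. Or it may draw $Z>\sqrt{n_0}\Delta/4$, which has probability at most $1/T$ per round. So the arm is played in at most $n_0+2$ rounds that are not low, in expectation.

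By Lemma 1, equation (5) and the inequality $\min(T,x)\le T^\gamma x^{1-\gamma}$, the expected number of low rounds is at most
$$MT^\gamma\sum_{j\ge1}\mathbb E\left[e^{2(\zeta_j-1)^2};\ \zeta_j\ge1\right].$$
Fact 1 gives $\Pr(\zeta_j\ge x)\le e^{-2x^2-j\Delta^2/2}$ for $x\ge0$. Splitting the range of $\zeta_j$ into intervals of length $\frac12$ bounds the $j$th term by
$$e^{-j\Delta^2/2}\sum_{x=1,\frac32,2,\dots}e^{2(x-1/2)^2-2x^2}\le Ce^{-j\Delta^2/2}.$$
Summing over $j$ completes the proof. ∎

### Proof of Theorem 4

The centralized algorithm that we imitate usually plays the arm with the largest index $\hat\mu+c/\sqrt n$. Occasionally it repeats a uniformly random past action instead. These repetitions make the number of plays of every arm grow like a small power of the time. That is enough to rescue an unlucky optimal arm, and it requires no knowledge of $N$.

To implement this rule, the arms play in blocks. An arm ending certain blocks listens for bids from the others, and the first successful bidder shuts out all further bids.

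**Definition 4.** Set
$$q=100,\qquad v_0=\lceil T^{1/3}\rceil,\qquad H=v_0^2,\qquad B=8qv_0,\qquad\rho=\frac1{2qH}.$$
The theorem is trivial for bounded $T$, so we assume that $T$ is large. In particular $v_0\ge\max(2qN,80q)$. Let $c>2$ be an absolute constant, chosen in Appendix E. The *index* of arm $i$ after $w$ blocks of $B$ plays is
$$I_i(w)=\hat\mu_{i,Bw}+\frac{c+\mathbf 1\{w<v_0\}\sqrt{\ln T}}{\sqrt{Bw}},\qquad I_i(0)=\infty.$$
Let $\ell(w)=\lceil1/(\rho(w+v_0))\rceil$ if $q$ divides $w$, and $\ell(w)=0$ otherwise. Note that $\ell(w)\le B/4$.

An arm with $wB+j$ plays, where $0\le j<B$, samples as follows.

- **Resting** ($j=0$). Draw an exponential variable $X$ of rate $\rho w$, with $X=\infty$ if $w=0$. If $X\le1$, *bid* $\theta=3-X$. Otherwise report $\theta=I_i(w)/(1+I_i(w))\in[0,1]$, read as $1$ if $w=0$.
- **Holding** ($1\le j<B-\ell(w+1)$). Report $\theta=4$.
- **Listening** ($j\ge B-\ell(w+1)$). Report $\theta=5$ or $\theta=\frac32$, each with probability $\frac12$.

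This distribution depends only on $S$, $F$ and $T$.

**Lemma 5.** *Except with probability $He^{-B/10}$, the plays of the first $T$ rounds are contained in the first $H$ blocks of a process of the following form. Let $w_i$ be the number of blocks given to arm $i$ so far, and let $s=\sum_iw_i$.*

1. *If the last block went to arm $i$ and $q$ divides $w_i$, then arm $i$ makes a **call**. Each arm $l\ne i$ answers the call, and receives the next block, with probability between*
$$\frac{w_l}{5(s+v_0)}\quad\text{and}\quad\frac{2w_l}{s+v_0}.\tag{6}$$
2. *If there is no call or no answer, each arm $l$ receives a **stray** block with probability at most $\rho w_l$.*
3. *Otherwise, an arm of largest index receives an **index** block.*

*These probability bounds hold conditionally on the past and on all tapes.*

*Proof.* This is a direct check of the rules in Definition 4. See Appendix D. ∎

Each arm calls once in every $q$ of its own blocks. So among any $x$ consecutive blocks, the number followed by a call is within $N$ of $x/q$. Likewise, the $j$th call occurs at some $s\in[qj,q(j+N)]$.

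**Lemma 6.** *In the block process, for every $s\le H$,*
$$\mathbb E\sum_{s'<s}\big(\mu^*-I_1(w_1(s'))\big)_+\le C\sqrt{Ns/B}+1.$$

*Proof.* The calls ensure that, however unlucky arm 1 is, its number of blocks doubles while time grows by only a constant factor on average. See Appendix E. ∎

Let $g(s)=\mathbb E\sum_iw_i(s)\Delta_i$ be the expected sum of the gaps of the first $s$ blocks. Put
$$\phi(s)=\left(\frac{s+v_0}H\right)^{1/10},\qquad\Gamma=\max_{s\le H}\frac{g(s)}{\phi(s)}.$$
We bound the contribution of each type of block to $g(s)$.

*Index blocks.* The first blocks of the arms contribute at most $N$. Any other index block, given to arm $i$, satisfies
$$\Delta_i\le(\mu^*-I_1(w_1))_++(I_i(w_i)-\mu_i)_+.$$
Lemma 6 bounds the sum of the first terms, and Fact 2 bounds the empirical errors in the second. The bonuses add up to at most $2c\sqrt{Ns/B}+2N\sqrt{v_0\ln T/B}$. The total is at most
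$$C\left(\sqrt{Ns/B}+N\sqrt{\ln T}\right)\le C\sqrt{Nv_0}\,\phi(s).$$
The last step uses $\phi(s)\ge\max(\sqrt{s/H},v_0^{-1/10})$ and $\sqrt{N\ln T}\le Cv_0^{2/5}$, which holds because $N\le T^{1/4}$.

*Stray blocks.* These contribute at most $\rho\sum_{s'<s}g(s')\le\Gamma\phi(s)/q$.

*Answered calls.* By (6), these contribute at most
$$\sum_{j\le s/q}\frac{2g(\min(s,q(j+N)))}{qj+v_0}\le3\Gamma\sum_{j\le s/q}\frac{\phi(qj)}{qj+v_0}\le\frac{30}q\,\Gamma\phi(s).$$

Together these give $\Gamma\le C\sqrt{Nv_0}+0.31\,\Gamma$, so $\Gamma\le C\sqrt{Nv_0}$. By Lemma 5,
$$\mathbb E[\mathcal R(T)]\le Bg(H)+THe^{-B/10}\le C\sqrt{Nv_0^3}\le C\sqrt{NT}.\qquad∎$$

## A Some results used in the proofs

**Fact 1 (Maximal Hoeffding inequalities).** *Let $\hat\mu_n$ be the mean of the first $n$ terms of an i.i.d. Bernoulli$(\mu)$ sequence. For $x,r\ge0$,*
$$\Pr\big(\exists n\le a:\ n(\hat\mu_n-\mu)\ge x\sqrt a\big)\le e^{-2x^2},\qquad\Pr\big(\exists n\ge a:\ \hat\mu_n-\mu\ge r\big)\le e^{-2ar^2}.$$
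*The same bounds hold for deviations below $\mu$.*

Both follow from the maximal inequality for the supermartingale $\exp(\lambda n(\hat\mu_n-\mu)-n\lambda^2/8)$.

**Fact 2.** *Let $B\ge1$ be an integer, and let $\mathcal P$ be any random set of at most $s$ pairs $(i,w)$ with $i\le N$ and $w\ge1$. Then*
$$\mathbb E\sum_{(i,w)\in\mathcal P}(\hat\mu_{i,Bw}-\mu_i)_+\le\tfrac32\sqrt{Ns/B}.$$

Indeed, for every $x>0$ the left side is at most
$$sx+N\sum_{w\ge1}\int_x^\infty e^{-2Bwr^2}dr\le sx+\frac N{2Bx},$$
and we take $x=\sqrt{N/(Bs)}$.

**Fact 3.** *For an integer $J\ge0$, the total variation distance between Binomial$(n,\frac12)$ and its shift by $J$ is at most $J/\sqrt n$.*

By unimodality, the distance for a unit shift equals the largest point mass, which is at most $1/\sqrt n$.

**Fact 4.** *The Bernoulli Kullback–Leibler divergence $d$ satisfies*
$$d(\tfrac12+x,\tfrac12)\le4x^2,\qquad d(\tfrac12,\tfrac12+x)=-\tfrac12\ln(1-4x^2)\le\frac{2x^2}{1-4x^2}.$$
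*We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Paley–Zygmund inequality $\Pr(G>\frac12\mathbb EG)\ge(\mathbb EG)^2/(4\mathbb EG^2)$ for $G\ge0$.*

## B Proof of Lemma 3

Consider the instance $(\frac12+\Delta,\frac12,\dots,\frac12)$. By hypothesis, arm 1 is played more than $\epsilon T$ times in expectation.

With probability at least $1-\delta$, we have $\hat\mu_{1,j}\le\mu_1+\epsilon\Delta$ for all $j\ge a_2$. On such a tape, each sample of arm 1 after its $a_2$th play exceeds $y$ with probability at most $\delta$. So arm 1 is played with a sample above $y$ at most $a_2+2\delta T\le\epsilon T/2$ times in expectation. All its other plays occur in low rounds. The expected number of low rounds is therefore at least $\epsilon T/2$.

At any time, at most $T/n_3\le N/(1+\epsilon)$ arms have $n_3$ or more plays. Hence at least $\epsilon N/2$ of the arms $2,\dots,N$ have fewer. Let $V_I$ count the low rounds at whose start the number of plays of arm 2 lies in $I$. By symmetry,
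$$\mathbb EV_{[0,n_3)}\ge\epsilon^2T/4=6\eta T.$$
So $\mathbb EV_I\ge2\eta T$ for one of the intervals $[0,n_1)$, $[n_1,n_2)$ and $[n_2,n_3)$.

Suppose that this holds for $[0,n_1)$. Let $V\le T$ count all rounds that begin with arm 2 having fewer than $n_1$ plays, so that $\mathbb EV\ge2\eta T$. The variable $V$ involves only the first $n_1$ entries of tape 2.

Now raise $\mu_2$ to $\frac12+4\Delta/\eta$. By Fact 4, the law of these entries changes by at most $\sqrt{32n_1}\,\Delta/\eta\le\eta$ in total variation. In the new instance, therefore, $\mathbb EV\ge\eta T$. Arm 2 is played in at most $n_1\le\eta T/4$ of the rounds counted by $V$, and every other arm has gap at least $3\Delta/\eta$. The expected regret exceeds $T\Delta$, contrary to the hypothesis.

So $\mathbb EV_I\ge2\eta T$ for one of the other two intervals. By Lemma 1,
$$2\eta T\le\mathbb E\min(T,W_I)\le\eta T+T\Pr(W_I\ge\eta T),$$
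and this interval is slow. ∎

## C Proof of Lemma 4

For $J=1,2,4,\dots$, let $\xi_J=\max_{J\le j<2J}\sqrt j\,(\mu^*-\hat\mu_{1,j})_+$. We bound its tail by the usual peeling argument. Given $x\ge0$, cover $[J,2J)$ by $\lceil1+x^2\rceil$ intervals whose endpoints have ratio $\alpha=1+1/(1+x^2)$. Applying Fact 1 to each interval gives
$$\Pr(\xi_J>x)\le\lceil1+x^2\rceil e^{-2x^2/\alpha}\le C(1+x^2)e^{-2x^2}.\tag{7}$$

Take $y=\mu^*$. Then $U_t$ is positive only in low rounds, and it vanishes before the first play of arm 1. While the number of plays of arm 1 lies in $[J,2J)$, we have $U_t\le\xi_J/\sqrt J$. By Lemma 1, equation (5) and $\gamma\le\frac12$,
$$\mathbb E\sum_tU_t\le\sum_J\mathbb E\left[\frac{\xi_J}{\sqrt J}\min\left(T,\ JMe^{4(\xi_J-1)_+^2}\right)\right].$$
Split according to $\xi_J\in(x,x+\frac12]$ for $x=0,\frac12,1,\dots$, and use (7). Summing two geometric series shows that $\sum_JJ^{-1/2}\min(T,JG)\le C\sqrt{TG}$ for every $G>0$. We obtain
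$$\mathbb E\sum_tU_t\le C\sqrt{MT}\sum_x(1+x)^3e^{2(x-1/2)_+^2-2x^2}\le C\sqrt{MT}.\qquad∎$$

## D Proof of Lemma 5

When all arms are resting, the highest bidder is played, or an arm of largest index if nobody bids. Arm $l$ bids with probability at most $\rho w_l$. The chosen arm then holds, and it wins every round until it starts listening or completes its block. This gives rules 2 and 3.

Suppose that arm $i$ is listening and all other arms are resting. Arm $i$ is played unless it reports $\frac32$ and somebody bids. In that case the highest bidder is played and starts holding, after which no bid can win. Each further round goes to the listener or to the holder with probability $\frac12$, until the listener completes its block.

The listener needs at most $B/4$ more plays. The holder keeps holding through its next $3B/4-2$ plays. So the listener finishes while the other arm is still holding, unless $B-2$ fair coins show fewer than $B/4$ heads. This has probability at most $e^{-B/10}$. Outside these exceptional events, blocks begin and end in the same order, and at most two are in progress at once. Since $T\le B(H-1)$, only the first $H$ blocks are involved.

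It remains to prove (6). Let $w_i$ and $s$ include the listener's current block. Put $\bar w=s-w_i$ and $x=\bar w/(w_i+v_0)$. We may assume that $\bar w>0$.

The call consists of up to $\ell(w_i)$ independent trials. Each succeeds with probability $\frac12(1-e^{-\rho\bar w})\in[\rho\bar w/4,\rho\bar w/2]$. Since $\ell(w_i)\rho\bar w\in[x,2x]$, the probability $\pi$ of an answer satisfies
$$\tfrac15\min(1,x)\le1-e^{-x/4}\le\pi\le\min(1,x).$$
The highest bidder is the arm with the smallest exponential variable. Given an answer, this is arm $l$ with probability $w_l/\bar w$. Finally,
$$\frac{\min(1,x)}{\bar w}=\frac1{\max(\bar w,\ w_i+v_0)}\in\left[\frac1{s+v_0},\frac2{s+v_0}\right].\qquad∎$$

## E Proof of Lemma 6

Let $\Omega$ be the event that $\hat\mu_{1,Bw}\ge\mu^*-\sqrt{\ln T/(Bw)}$ for all $1\le w<v_0$. Its complement has probability at most $v_0/T^2$, and contributes at most $Hv_0/T^2\le1$ to the sum. On $\Omega$, we have $I_1(w)\ge\mu^*+1/\sqrt{Bv_0}$ for all $w<v_0$.

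Let $v_k=2^kv_0$. *Epoch* $k$ is the period during which $v_k\le w_1<v_{k+1}$. Put
$$\xi_k=\max_{v_k\le w<v_{k+1}}\sqrt{Bw}\,(\mu^*-\hat\mu_{1,Bw})_+.$$
Call epoch $k$ *good* if $\xi_k\le c-2$, and *bad* otherwise. Let $\tau_k$ be the value of $s$ at which $w_1$ reaches $v_k$, and define
$$\sigma_k=v_0+\min(H,\tau_k),\qquad\bar\sigma_k=\mathbb E[\sigma_k\mid\text{all tapes}].$$

**Bounding the length of a good epoch.** Let $Y_k$ count the pairs $(i,w)$ with $i\ne1$ and $I_i(w)\ge\mu_i+1/\sqrt{Bv_k}$. This variable is independent of tape 1. For $w\ge4c^2v_k$, the bonus in the index is at most $1/(2\sqrt{Bv_k})$. So by Fact 1,
$$\mathbb EY_k\le N\Big(1+4c^2v_k+\sum_{w\ge1}e^{-w/(2v_k)}\Big)\le CNv_k.$$

Throughout a good epoch, $I_1\ge\mu^*+1/\sqrt{Bv_k}$. Hence at most $Y_k+v_k$ of its $\sigma_{k+1}-\sigma_k$ blocks are index blocks. At most $(\sigma_{k+1}-\sigma_k)/q+N$ of them answer calls, and each is stray with conditional probability at most $1/q$. Taking expectations and rearranging gives
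$$\bar\sigma_{k+1}\le\bar\sigma_k+4(Y_k+v_k).\tag{8}$$
The same argument, applied to the period with $w_1<v_0$, gives $\bar\sigma_0\le5(Y_0+v_0)$ on $\Omega$.

**Bounding the length of an arbitrary epoch.** We show that
$$\bar\sigma_{k+1}\le A\,\bar\sigma_k\tag{9}$$
for an absolute constant $A\ge1$ that does not depend on $c$. Condition on the tapes and on the process up to $\tau_k$. We may assume that $\tau_k<H$.

A call at a time $s\in(\tau_k,\tau_{k+1})$ is *useful* if arm 1 makes it or answers it. There are at most $2v_k$ useful calls, since each block of arm 1 accounts for at most two.

Suppose that $\sigma_{k+1}>2^J\sigma_k$. For each $0\le j<J$, the number of calls with $s+v_0\in(2^j\sigma_k,2^{j+1}\sigma_k]$ is at least
$$2^j\sigma_k/q-N\ge2^j\sigma_k/(2q).$$
By (6), each of them is useful with conditional probability at least $v_k/(10\cdot2^j\sigma_k)$. These conditional probabilities therefore add up to at least $Jv_k/(20q)$.

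Along the calls of the epoch, the process
$$\exp\big(\tfrac12(\text{sum of the conditional probabilities})-(\text{number of useful calls})\big)$$
is a supermartingale. Its maximal inequality gives, for $J\ge160q$,
$$\Pr(\sigma_{k+1}>2^J\sigma_k)\le\exp\Big(2v_k-\frac{Jv_k}{40q}\Big)\le e^{-J}.$$
Since $\sum_J2^Je^{-J}<\infty$, this proves (9).

**Bounding the number of bad epochs.** For $j\le k$, let $h(j,k)$ be the number of bad epochs among $j,\dots,k$. Iterating (8) and (9) shows that, on $\Omega$,
$$\bar\sigma_{k+1}\le9\sum_{j\le k}A^{h(j,k)}(Y_j+v_j).\tag{10}$$

The *shortfall* of a segment of tape 1 is the positive part of its expected sum minus its actual sum. Let $\chi'$ be the shortfall of the first $Bv_j$ entries, divided by $\sqrt{Bv_j}$. For $p\ge j$, let $\chi_p$ be the largest shortfall of an initial part of the segment $(Bv_p,Bv_{p+1}]$, divided by $\sqrt{Bv_p}$. These variables are independent, and by Fact 1 each exceeds $x$ with probability at most $e^{-2x^2}$. For $p\ge j$,
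$$\xi_p\le2^{-(p-j)/2}\chi'+\sum_{l=j}^p2^{-(p-l)/2}\chi_l.$$
It follows that $\mathbb E\xi_k^2\le C$, and that
$$(c-2)\,h(j,k)\le\sum_{p=j}^k\xi_p\le4\Big(\chi'+\sum_{p=j}^k\chi_p\Big).$$

We now fix $c$ so large that $\mathbb E\exp\big(\frac{8\ln A}{c-2}\chi\big)\le2$ for every nonnegative $\chi$ with this tail bound. Then $\mathbb EA^{2h(j,k)}\le2^{k-j+2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\xi_kA^{h(j,k)}\big]\le C\,2^{(k-j)/2}.$$

**Combining the estimates.** By (10) and the independence of $Y_j$ from tape 1,
$$\mathbb E[\xi_k\sigma_{k+1};\ \Omega]\le CN\sum_{j\le k}2^{(k-j)/2}v_j\le CNv_k.$$
Epoch $k$ contributes at most $\xi_k\min(s,\sigma_{k+1})/\sqrt{Bv_k}$ to the sum in the lemma. On $\Omega$, the period with $w_1<v_0$ contributes nothing. The expected total on $\Omega$ is therefore at most
$$\frac C{\sqrt B}\sum_{k\ge0}\frac{\min(s,Nv_k)}{\sqrt{v_k}}\le C\sqrt{Ns/B}.\qquad∎$$
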